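\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\as}{\qquad\text{a.s.}}

\begin{document}

\title[A short proof for the recursive Nadaraya-Watson estimator]
{A short proof of the asymptotic properties of the Nadaraya-Watson estimator based on recursive SIR}
\author{Claude}
\date{Autonomous unpublished manuscript}

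\begin{abstract}
We give a short proof of the almost sure rates of convergence and of the central limit theorem
obtained by Bercu, Nguyen and Saracco for the recursive Nadaraya-Watson estimator of a link function,
when the index is estimated by sliced inverse regression. The proof rests on three conditional moments
of the kernel weights. It needs no Taylor expansion, no truncation and no law of the iterated logarithm,
and it gives a smaller remainder and weaker moment conditions. We also clarify the role of the linear
condition in these results.
\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper is concerned with the estimation of the link function $f$ in the single-index model
\begin{equation}
\label{MODEL}
Y_n=f(\theta'X_n)+\veps_n, \qquad n\geq 1,
\end{equation}
where the covariates $X_n$ take their values in $\dR^p$, the noise $(\veps_n)$ is centered and independent
of the covariates, and $\theta$ is an unknown nonzero vector. Our aim is to simplify the proof of the two
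theorems of Bercu, Nguyen and Saracco \cite{BNS}.

Kernel regression goes back to Nadaraya \cite{NAD} and Watson \cite{WAT}, and sliced inverse regression
(SIR) to Li \cite{LI} and Duan and Li \cite{DL}. Nguyen and Saracco \cite{NS} introduced a recursive SIR
estimator $\wh{\theta}_n$ of $\theta$. The two methods are combined in \cite{BNS}, where $f(x)$ is estimated by
\begin{equation}
\label{RNW}
\wh{f}_n(x)=\frac{\sum_{k=1}^n W_k(x)Y_k}{\sum_{k=1}^n W_k(x)},
\qquad
W_k(x)=\frac{1}{h_k}K\Bigl(\frac{x-\wh{\theta}_{k-1}^{\,\prime}X_k}{h_k}\Bigr),
\end{equation}
with a kernel $K$ and the bandwidth $h_k=k^{-\alpha}$, $0<\alpha<1$. Bercu and Fraysse \cite{BF} had
studied the same construction for an unknown shift. More recently, Forzani, Rodriguez and Sued \cite{FRS}
proved the asymptotic normality of a nonrecursive counterpart of \eqref{RNW} under further smoothness
assumptions. We know of no proof of the theorems of \cite{BNS} other than the original one.

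The delicate term is the error $(\wh{\theta}_{k-1}-\theta)'X_k$ made on the index. In \cite{BNS}, it is handled
by a truncation argument, a bound on $\max_{k\leq n}\|X_k\|$ and an iterated logarithm rate for $\wh{\theta}_n$
quoted from \cite{NS}. Our observation is that $\|X_k\|$ only matters through the product $W_k(x)\|X_k\|$, whose
conditional mean is bounded. This saves a power of $n$, so that a crude rate for $\wh{\theta}_n$, proved
in a few lines, is enough. All the almost sure estimates then follow from Chow's strong law, without the
Taylor expansions and the separate computations of quadratic variations of \cite{BNS}.
We keep from \cite{BNS} the decomposition \eqref{DECO}, the conditioning on the past, and the use of the
martingale central limit theorem. Conditional moments of $\|X_k\|$ given the index also appear,
as an assumption, in \cite{FRS}.

Section 2 recalls the SIR estimator and establishes its rate. The two theorems are stated in Section 3
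and proved in Appendices A and B. Section 4 and Appendix C discuss a weaker form of the linear condition,
and they play no part in the proofs of the two theorems.

\section{ON THE RECURSIVE SIR METHOD}

As in \cite{BNS}, the observations are independent draws from \eqref{MODEL}.
\begin{itemize}
\item[$(\mathrm{H}_1)$] The triples $(X_n,\veps_n,Y_n)$ are independent copies of $(X,\veps,Y)$, where $X$ has mean $m$
and positive definite covariance matrix $\Sigma$, and $\veps$ is independent of $X$, with mean zero and finite variance $\sigma^2$.
\end{itemize}
Following \cite[Section 2]{BNS}, we impose the linear condition for every possible value of the parameter.
The case where it is only imposed at $\theta$ is treated in Section 4.
\begin{itemize}
\item[$(\mathrm{LC})$] For all $b,u\in\dR^p$, $\dE[b'X\,|\,u'X]$ is an affine function of $u'X$.
\end{itemize}
Split the range of $Y$ into two slices $s_1,s_2$ of positive probability and let $m_j=\dE[X\,|\,Y\in s_j]$.
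Only the direction of $\theta$ is identifiable, and we adopt the normalization of \cite{BNS},
\begin{equation}
\label{THETA}
\theta=\Sigma^{-1}(m_1-m_2)\neq 0.
\end{equation}
Let $\Sigma_n$ be the empirical covariance matrix of $X_1,\ldots,X_n$ and let $m_{j,n}$ be the average of those $X_k$,
$k\leq n$, for which $Y_k\in s_j$. The recursion \cite[(2.6)]{BNS} is an exact updating formula for
\begin{equation}
\label{SIR}
\wh{\theta}_n=\Sigma_n^{-1}(m_{1,n}-m_{2,n}),
\end{equation}
and we only use this closed form. As long as \eqref{SIR} is undefined, $\wh{\theta}_n$ is any fixed vector.
For $a>2$, set
$$
\beta_a=\min\Bigl(\frac12,\,1-\frac2a\Bigr).
$$

\begin{lem}
\label{LEMSIR}
Under $(\mathrm{H}_1)$, if $\dE\|X\|^a<\infty$ for some $a>2$, then for every $0<\gamma<\beta_a$,
$$
\|\wh{\theta}_n-\theta\|=o(n^{-\gamma})\as
$$
\end{lem}

\begin{proof}
Let $q=1/(1-\gamma)$, so that $1<q<2$ and $2q<a$. The vectors
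$$
\zeta_k=\bigl(X_k,\ X_kX_k',\ \rI_{\{Y_k\in s_1\}},\ X_k\rI_{\{Y_k\in s_1\}}\bigr)
$$
are independent and identically distributed, with a finite moment of order $q$. For such a sequence, the
Marcinkiewicz-Zygmund strong law \cite[Section 5.2]{CT} states that the empirical mean satisfies
$\overline{\zeta}_n-\dE[\zeta_1]=o(n^{1/q-1})=o(n^{-\gamma})$ a.s. By \eqref{THETA} and \eqref{SIR},
$\theta=F(\dE[\zeta_1])$ and $\wh{\theta}_n=F(\overline{\zeta}_n)$ for a rational map $F$ whose denominators
do not vanish at $\dE[\zeta_1]$. Such a map is Lipschitz near this point, and the lemma follows.
\end{proof}

\section{MAIN RESULTS}

Throughout, $K$ is a bounded probability density with compact support, and $\nu^2=\int_\dR K^2(z)\,dz$.
Two more hypotheses are needed.
\begin{itemize}
\item[$(\mathrm{H}_2)$] The vector $X$ has a continuous and positive density $g$ on $\dR^p$.
\item[$(\mathrm{H}_3)$] The function $f$ is Lipschitz, with constant $C_f$.
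\end{itemize}
In \cite{BNS}, it is also assumed that $K$ is symmetric and that $K$ and $g$ have two bounded derivatives.
We denote by $h(u,\cdot)$ the density of $u'X$, which is continuous and positive by Lemma \ref{LEMDENS}.
We begin with the almost sure behavior of $\wh{f}_n$.

\begin{thm}
\label{THMAS}
Suppose that $(\mathrm{LC})$ and $(\mathrm{H}_1)$ to $(\mathrm{H}_3)$ are satisfied and that $\dE\|X\|^a<\infty$ for some
$a>2$. Let $0<\alpha<1$ and $x\in\dR$. Then $\wh{f}_n(x)$ tends to $f(x)$ a.s. and, for every $0<\beta<\beta_a$,
\begin{equation}
\label{RATE}
\wh{f}_n(x)-f(x)=\cO(n^{-\alpha})+o\bigl(\sqrt{n^{\alpha-1}}\log n\bigr)+o(n^{-\beta})\as
\end{equation}
\end{thm}

\begin{proof}
See Appendix A.
\end{proof}

\begin{rem}
The first term of \eqref{RATE} dominates the second if $\alpha<1/3$, and the second dominates the first otherwise.
Moreover, $\beta=1/2-1/a$ is always admissible. Hence, almost surely,
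\begin{equation}
\label{RATEBNS}
\wh{f}_n(x)-f(x)=\cO\Bigl(n^{1/a}\sqrt{\frac{\log\log n}{n}}\Bigr)+
\begin{cases}
\cO(n^{-\alpha}) & \text{if } 0<\alpha<1/3,\\
\cO\bigl(\sqrt{n^{\alpha-1}}\log n\bigr) & \text{if } 1/3\leq\alpha<1,
\end{cases}
\end{equation}
which is Theorem 3.1 of \cite{BNS}. If $a>3$, the choice $\beta=1/3$ shows that the term involving $n^{1/a}$ can be
deleted. This is obtained in \cite{BNS} for Gaussian covariates.
\end{rem}

The next statement contains Theorem 3.2 of \cite{BNS}, which requires a moment of order $6$ for $X$ and a moment
of order greater than $2$ for the noise.

\begin{thm}
\label{THMCLT}
Suppose that $(\mathrm{LC})$ and $(\mathrm{H}_1)$ to $(\mathrm{H}_3)$ are satisfied and that $\dE\|X\|^3<\infty$.
Let $1/3<\alpha<1$ and $x\in\dR$. Then
\begin{equation}
\label{CLT}
\sqrt{nh_n}\bigl(\wh{f}_n(x)-f(x)\bigr)\liml\cN\Bigl(0,\frac{\sigma^2\nu^2}{(1+\alpha)h(\theta,x)}\Bigr).
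\end{equation}
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

\section{ON THE LINEAR CONDITION}

One may also read the statements of \cite{BNS} with the linear condition imposed only for $u=\theta$.
Call this condition $(\mathrm{LC}_\theta)$. The proof in \cite{BNS} makes no use of the other directions.
It relies instead, in its formulas (A.4) and (A.5), on the following property, which is regarded there as a
consequence of the smoothness of $g$.
\begin{itemize}
\item[$(\mathrm{R})$] In a neighborhood of $(\theta,x)$, the density $h(u,t)$ is continuous in $(u,t)$ and
has two bounded derivatives in $t$.
\end{itemize}
Our results hold in full in this setting too.

\begin{prop}
\label{PROPR}
Theorems \ref{THMAS} and \ref{THMCLT} remain true when $(\mathrm{LC})$ is replaced by $(\mathrm{LC}_\theta)$
and $(\mathrm{R})$.
\end{prop}

However, $(\mathrm{R})$ does not follow from the smoothness of $g$. With $(\mathrm{LC}_\theta)$ alone, the
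statements of \cite{BNS} are false, so that a condition such as $(\mathrm{LC})$ or $(\mathrm{R})$ cannot be avoided.

\begin{prop}
\label{PROPEX}
Let $K$ be continuous with $K(0)>0$. There is a model satisfying $(\mathrm{LC}_\theta)$ and $(\mathrm{H}_1)$ to $(\mathrm{H}_3)$,
in which $g$ has two bounded derivatives, $\dE\|X\|^8<\infty$ and the noise is Gaussian, such that at $x=0$,
the rate \eqref{RATEBNS} with $a=8$ fails for all $0<\alpha\leq 0.35$, and \eqref{CLT} fails for all $1/3<\alpha\leq 0.35$.
\end{prop}

Both propositions are proved in Appendix C.

\section*{Appendix A}

\begin{center}
{\small PROOF OF THEOREM \ref{THMAS}}
\end{center}

\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lem}{0}

The linear condition enters through the following lemma. The first step of its proof is Eaton's
characterization of spherical laws \cite{EAT}.

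\begin{lem}
\label{LEMDENS}
Under $(\mathrm{LC})$, $(\mathrm{H}_1)$ and $(\mathrm{H}_2)$, there are continuous positive functions $h$ and $H$ on
$(\dR^p\setminus\{0\})\times\dR$ such that, for all $u\neq0$ and all Borel functions $\psi\geq0$,
$$
\dE[\psi(u'X)]=\int_\dR\psi(t)h(u,t)\,dt,
\qquad
\dE\bigl[\psi(u'X)\|X\|\bigr]\leq\int_\dR\psi(t)H(u,t)\,dt.
$$
\end{lem}

\begin{proof}
For $p=1$, this is immediate from $(\mathrm{H}_2)$. Let $p\geq2$ and $Z=\Sigma^{-1/2}(X-m)$. If $w\perp v$, then $w'Z$ is
centered and uncorrelated with $v'Z$, so $(\mathrm{LC})$ gives $\dE[w'Z\,|\,v'Z]=0$ and $\dE[w'Ze^{iv'Z}]=0$. The characteristic
function of $Z$ is therefore constant on spheres. Hence $Z$ has a density $G(\|z\|)$, with $G$ continuous and positive.
For $j=0,1$, put
$$
G_j(r)=(1+r)^jG(r),
\qquad
\phi_j(t)=\int_{\dR^{p-1}}G_j\bigl(\sqrt{t^2+\|y\|^2}\bigr)\,dy>0.
$$
The contribution of $\{\|y\|\leq R\}$ to $\phi_j(t)$ is continuous in $t$. For $|t|\leq R$, the rest is, in polar
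coordinates, a constant multiple of
$$
\int_{\sqrt{R^2+t^2}}^\infty G_j(r)(r^2-t^2)^{(p-3)/2}\,r\,dr\leq 2\int_R^\infty G_j(r)r^{p-2}\,dr,
$$
since $r^2/2\leq r^2-t^2\leq r^2$ in the first integral. The bound tends to $0$ as $R\to\infty$ because
$\dE\|Z\|<\infty$. Thus $\phi_j$ is continuous. By rotation invariance, $(u'X,\|Z\|)$ has the same law as
$(u'm+s(u)Z^{(1)},\|Z\|)$, where $s(u)=\sqrt{u'\Sigma u}$ and $Z^{(1)}$ is the first coordinate of $Z$.
As $\|X\|\leq C(1+\|Z\|)$ for some constant $C$, we can take
\[
h(u,t)=\frac{1}{s(u)}\phi_0\Bigl(\frac{t-u'm}{s(u)}\Bigr),
\qquad
H(u,t)=\frac{C}{s(u)}\phi_1\Bigl(\frac{t-u'm}{s(u)}\Bigr).\qedhere
\]
\end{proof}

Fix $x$ and write $W_k=W_k(x)$. Let $\dE_k$ be the conditional expectation given
$\cF_k=\sigma(X_1,\veps_1,\ldots,X_k,\veps_k)$. Since $X_k$ is independent of $\cF_{k-1}$, Lemma \ref{LEMDENS} gives,
as soon as $\wh{\theta}_{k-1}\neq0$,
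\begin{align*}
h_k^{j-1}\dE_{k-1}[W_k^j]&=\int_\dR K^j(z)\,h(\wh{\theta}_{k-1},x-h_kz)\,dz,\qquad j=1,2,\\
\dE_{k-1}\bigl[W_k\|X_k\|\bigr]&\leq\int_\dR K(z)\,H(\wh{\theta}_{k-1},x-h_kz)\,dz.
\end{align*}
By Lemma \ref{LEMSIR}, $(\wh{\theta}_{k-1},x-h_kz)$ tends a.s. to $(\theta,x)$, uniformly for $z$ in the support of $K$. Hence
\begin{gather}
\dE_{k-1}[W_k]\longrightarrow h(\theta,x),
\qquad
h_k\dE_{k-1}[W_k^2]\longrightarrow\nu^2h(\theta,x)\as \label{MOM}\\
\dE_{k-1}\bigl[W_k\|X_k\|\bigr]=\cO(1)\as \label{MOMX}
\end{gather}
Now write
\begin{equation}
\label{DECO}
\wh{f}_n(x)-f(x)=\frac{P_n+Q_n}{N_n}
\end{equation}
with
$$
N_n=\sum_{k=1}^nW_k,\qquad P_n=\sum_{k=1}^nW_k\veps_k,\qquad Q_n=\sum_{k=1}^nW_k\bigl(f(\theta'X_k)-f(x)\bigr).
$$
Let $[-A,A]$ contain the support of $K$. Whenever $W_k\neq0$,
$$
|f(\theta'X_k)-f(x)|\leq C_f\bigl(Ah_k+\|\wh{\theta}_{k-1}-\theta\|\,\|X_k\|\bigr).
$$
Choosing $\beta<\gamma<\beta_a$ in Lemma \ref{LEMSIR}, we get
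\begin{equation}
\label{MAJQ}
Q_n=\cO\Bigl(\sum_{k=1}^nh_kW_k+\sum_{k=1}^nk^{-\gamma}W_k\|X_k\|\Bigr)\as
\end{equation}

Four sums remain to be estimated. We use Chow's strong law \cite[Theorem 2.18]{HH} in the following form.
If $(\xi_k)$ is adapted and integrable, $1\leq q\leq2$, and $(c_k)$ is a positive sequence increasing to infinity, then
$$
\sum_{k=1}^\infty\frac{\dE_{k-1}|\xi_k|^q}{c_k^q}<\infty\quad\text{a.s.}
\qquad\Longrightarrow\qquad
\sum_{k=1}^n\xi_k=\sum_{k=1}^n\dE_{k-1}[\xi_k]+o(c_n)\quad\text{a.s.}
$$
The last two columns of the next table are read off from \eqref{MOM}, \eqref{MOMX} and the independence of $\veps_k$
from $(\cF_{k-1},X_k)$.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c}
\xi_k & q & c_k & \dE_{k-1}[\xi_k] & c_k^{-q}\,\dE_{k-1}|\xi_k|^q\\ \hline
W_k & 2 & k & h(\theta,x)+o(1) & \cO(k^{\alpha-2})\\
W_k\veps_k & 2 & k^{(1+\alpha)/2}\log(k+1) & 0 & \cO\bigl(k^{-1}(\log k)^{-2}\bigr)\\
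h_kW_k & 2 & k^{1-\alpha} & \cO(k^{-\alpha}) & \cO(k^{\alpha-2})\\
k^{-\gamma}W_k\|X_k\| & 1 & k^{1-\beta} & \cO(k^{-\gamma}) & \cO(k^{\beta-\gamma-1})
\end{array}
$$
Every entry of the last column is summable. The first two rows give
\begin{equation}
\label{CVGNP}
\frac{N_n}{n}\longrightarrow h(\theta,x)>0,
\qquad
P_n=o\bigl(n^{(1+\alpha)/2}\log n\bigr)\as
\end{equation}
and the last two, together with \eqref{MAJQ}, give
\begin{equation}
\label{CVGQ}
Q_n=\cO(n^{1-\alpha})+o(n^{1-\beta})\as
\end{equation}
Inserting \eqref{CVGNP} and \eqref{CVGQ} into \eqref{DECO} proves \eqref{RATE}. \qed

\section*{Appendix B}

\begin{center}
{\small PROOF OF THEOREM \ref{THMCLT}}
\end{center}

\setcounter{section}{2}
\setcounter{equation}{0}

Since $\alpha>1/3$, we may take $\beta=(1-\alpha)/2<1/3=\beta_3$ in \eqref{CVGQ}, which gives
$Q_n=o(n^{(1+\alpha)/2})$ a.s. Consider the square integrable martingale differences
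$\xi_{n,k}=n^{-(1+\alpha)/2}W_k\veps_k$, $k\leq n$. By \eqref{DECO},
\begin{equation}
\label{DECOCLT}
\sqrt{nh_n}\bigl(\wh{f}_n(x)-f(x)\bigr)=\frac{n}{N_n}\Bigl(\sum_{k=1}^n\xi_{n,k}+o(1)\Bigr)\as
\end{equation}
The sum of their conditional variances is $\sigma^2V_n$ where, by \eqref{MOM},
$$
V_n=\frac{1}{n^{1+\alpha}}\sum_{k=1}^n\dE_{k-1}[W_k^2]\longrightarrow V=\frac{\nu^2h(\theta,x)}{1+\alpha}\as
$$
As $W_k\leq\|K\|_\infty n^\alpha$ for $k\leq n$, we also have, for every $\eta>0$,
$$
\sum_{k=1}^n\dE_{k-1}\bigl[\xi_{n,k}^2\rI_{\{|\xi_{n,k}|>\eta\}}\bigr]
\leq V_n\,\dE\bigl[\veps^2\rI_{\{\|K\|_\infty|\veps|>\eta n^{(1-\alpha)/2}\}}\bigr]\longrightarrow0\as
$$
These are the two hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}, whose conclusion is
that $\sum_{k=1}^n\xi_{n,k}$ converges in law to $\cN(0,\sigma^2V)$. Now \eqref{CLT} follows from \eqref{CVGNP},
\eqref{DECOCLT} and Slutsky's lemma. \qed

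\section*{Appendix C}

\begin{center}
{\small PROOFS OF PROPOSITIONS \ref{PROPR} AND \ref{PROPEX}}
\end{center}

\setcounter{section}{3}
\setcounter{equation}{0}

Below, $C$ denotes a deterministic constant which may change from one occurrence to the next.

\begin{proof}[Proof of Proposition \ref{PROPR}]
The limits \eqref{MOM} only use the continuity of $h$ at $(\theta,x)$, and $h(\theta,x)>0$ because $g$ is bounded away
from zero on compact sets. It remains to find a substitute for \eqref{MOMX}. If
\begin{equation}
\label{MOMTAU}
\dE_{k-1}\bigl[W_k\|X_k\|\bigr]=\cO(k^\tau)\as
\end{equation}
then the last row of the table, with $\beta+\tau<\gamma<\beta_a$, yields \eqref{CVGQ} for all $0<\beta<\beta_a-\tau$.
H\"older's inequality gives at once
$$
\dE_{k-1}\bigl[W_k\|X_k\|\bigr]\leq\bigl(\dE_{k-1}[W_k]\bigr)^{1-1/a}\bigl(\|K\|_\infty k^\alpha\,\dE\|X\|^a\bigr)^{1/a}
=\cO(k^{\alpha/a})\as
$$
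For $a\geq4$, this already proves \eqref{RATEBNS} and \eqref{CLT}, because $1/2-\alpha/a$ exceeds both $1/2-1/a$ and
$(1-\alpha)/2$. This is the range in which the iterated logarithm rate used in \cite{BNS} is available in general,
since that rate involves the law of the iterated logarithm for $\Sigma_n$.

To obtain \eqref{RATE} for every $a>2$, we show that \eqref{MOMTAU} holds for every $\tau>0$. Let $(\mathrm{R})$ hold for
$\|u-\theta\|\leq2r$ and $|t-x|\leq2r$. Fix $u$ with $\|u-\theta\|\leq r$ and a coordinate vector $w$, and put $S=u'X$ and $T=w'X$.
It suffices to prove that, uniformly in $u$ and for small $\delta>0$,
\begin{equation}
\label{SLAB}
\dE\bigl[|T|\,\rI_{\{|S-x|\leq\delta\}}\bigr]\leq C\delta\log(1/\delta).
\end{equation}
Let $\chi\geq0$ be a smooth function, equal to $1$ on $[x-r,x+r]$ and supported in $(x-2r,x+2r)$. For $0<\eta\leq r$, define
$$
\Phi(v,\lambda)=\dE\bigl[\chi(v'X)e^{i\lambda v'X}\bigr],
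\qquad
D_\eta(\lambda)=\dE\bigl[\chi(S)e^{i\lambda S}(1-\cos\eta T)\bigr].
$$
We have $|D_\eta(\lambda)|\leq C\eta^2$, and two integrations by parts give $|\Phi(v,\lambda)|\leq C\lambda^{-2}$ for
$\|v-\theta\|\leq2r$. Let $|\lambda|\geq1$ and $s=\eta/\lambda$. From
$\chi(S\pm sT)=\chi(S)\pm sT\chi'(S)+\cO(s^2T^2)$ and $|T\sin\eta T|\leq\eta T^2$, we get
$$
D_\eta(\lambda)=\Phi(u,\lambda)-\tfrac12\Phi(u+sw,\lambda)-\tfrac12\Phi(u-sw,\lambda)+\cO(\eta^2/|\lambda|).
$$
Hence $|D_\eta(\lambda)|\leq C\min(\eta^2,\lambda^{-2})+C\eta^2/|\lambda|$ for $|\lambda|\geq1$. Now set
$$
\omega(T)=\int_0^r\frac{1-\cos\eta T}{\eta^2}\,d\eta,
\qquad\text{so that}\qquad
\frac{\pi}{2}|T|-\frac2r\leq\omega(T)\leq\frac{\pi}{2}|T|.
$$
The finite measure $\mu(B)=\dE[\chi(S)\omega(T)\rI_{\{S\in B\}}]$ has Fourier transform
$\wh{\mu}(\lambda)=\int_0^rD_\eta(\lambda)\eta^{-2}d\eta$, and the above bounds give $|\wh{\mu}(\lambda)|\leq C/(1+|\lambda|)$.
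By Esseen's concentration inequality \cite{ESS},
$$
\mu([x-\delta,x+\delta])\leq C\delta\int_{-1/\delta}^{1/\delta}|\wh{\mu}(\lambda)|\,d\lambda\leq C\delta\log(1/\delta).
$$
Since $|T|\leq\omega(T)+2/r$ and $\dP(|S-x|\leq\delta)\leq C\delta$, this proves \eqref{SLAB}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PROPEX}]
Write $X=(U,V)\in\dR\times\dR^{60}$. Let $\varphi$ be the standard Gaussian density on $\dR^{61}$ and let $\psi$ be a smooth
probability density, even in $v$ and supported in $[1,2]\times\{\|v\|\leq1\}$. With $t_j=2^{-3^j}$, put
$$
g(u,v)=\Bigl(1-\sum_{j\geq1}t_j^{1/2}\Bigr)\varphi(u,v)+\sum_{j\geq1}t_j^{5/2}\,\psi\bigl(u/t_j,\,t_j^{1/20}v\bigr).
$$
The $j$th term of the last series has mass $t_j^{1/2}$, derivatives of order at most two bounded by $Ct_j^{1/2}$,
and eighth moment at most $Ct_j^{1/10}$. Hence $g$ is a positive density with two bounded derivatives, and $\dE\|X\|^8<\infty$.
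Let $Y=U^++\veps$ with $\veps$ standard Gaussian, and $s_1=(0,\infty)$. Since $\dE[V|U]=0$ and $\dP(Y>0\,|\,U)$ is a
nondecreasing and nonconstant function of $U$, \eqref{THETA} gives $\theta=(\theta_1,0,\ldots,0)'$ with $\theta_1>0$.
So $(\mathrm{LC}_\theta)$ holds, and \eqref{MODEL} holds with $f(t)=t^+/\theta_1$.

Let $x=0$ and $0<\alpha\leq0.35$. We have $\|X_k\|=o(k^{1/8})$ a.s., so Lemma \ref{LEMSIR} with $\gamma=0.475$ gives
$(\wh{\theta}_{k-1}-\theta)'X_k=o(h_k)$ a.s. There is thus a constant $c>0$ such that, a.s. for all large $k$,
\begin{equation}
\label{SANDWICH}
c\,k^\alpha\,\rI_{\{|U_k|\leq ck^{-\alpha}\}}\leq W_k\leq Ck^\alpha\,\rI_{\{|U_k|\leq Ck^{-\alpha}\}}.
\end{equation}
Let $j\to\infty$, with $t=t_j$, $\ell=\lfloor(c/(2t))^{1/\alpha}\rfloor$ and $n=\lceil\ell t^{-1/2}\rceil$. Then
$n\asymp t^{-1/2-1/\alpha}$, that is $t\asymp n^{-\kappa}$, where
$$
\kappa=\frac{2\alpha}{2+\alpha}<\min\Bigl(\alpha,\frac{1-\alpha}{2},\frac38\Bigr).
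$$
The $i$th term of the series charges $\{|u|\leq Ck^{-\alpha}\}$ only if $k^\alpha\leq C/t_i$. Since $t_{j+1}=t^3$,
$$
\sum_{k=1}^nk^\alpha\,\dP(|U|\leq Ck^{-\alpha})
=\cO\Bigl(n+\sum_{i\leq j}t_i^{-1/2-1/\alpha}+n^{1+\alpha}\sum_{i>j}t_i^{1/2}\Bigr)=\cO(n),
$$
so that $N_n=\cO_\dP(n)$ by \eqref{SANDWICH}. On the event $\{N_n\leq Mn\}$, $P_n$ equals the sum of orthogonal terms
$\sum_{k\leq n}W_k\veps_k\rI_{\{N_k\leq Mn\}}$, whose second moment is at most $M\|K\|_\infty n^{1+\alpha}$.
Hence $P_n=\cO_\dP(n^{(1+\alpha)/2})=o_\dP(nt)$.

Finally, all the terms of $Q_n=\sum_{k\leq n}W_kU_k^+$ are nonnegative. The number of indices $k\in(\ell/2,\ell]$ with
$U_k\in[t,2t]$ is binomial, with mean at least $\ell t^{1/2}/2\sim nt/2\to\infty$. By \eqref{SANDWICH}, with probability
tending to one, each of them contributes at least $c(\ell/2)^\alpha t$ to $Q_n$, and this quantity is bounded away from zero.
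Therefore $\dP(Q_n\geq c'nt)\to1$ for some $c'>0$. By \eqref{DECO}, along this subsequence,
$n^\rho(\wh{f}_n(0)-f(0))$ tends to infinity in probability for every $\rho>\kappa$. This contradicts
\eqref{RATEBNS} with $a=8$, as well as \eqref{CLT}.
\end{proof}

\end{document}
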